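# A short common proof of the formulas for the incenter radii of a coherent lower probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miranda, Montes and Presa give formulas for the largest parameter with which a linear vacuous, pari mutuel or total variation model can inner approximate a coherent lower probability. The formulas apply, on a finite space, to maximally imprecise lower probabilities that lie strictly between 0 and 1 on the proper events. Under 2-monotonicity they reduce to minima over partitions. We prove all of them, under the same hypotheses, by one short and self-contained argument. We show that the three parameters are values of a single max-min problem, and we read an optimal partition off a solution with the fewest tight constraints. The reduction to partitions uses no linear programming duality, no iterated uncrossing and no truncation theorem.

**Keywords** Coherent lower probabilities · 2-Monotonicity · Distortion models · Incenters · Least core

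## 1 Introduction

Coherent lower probabilities (Walley, 1991) describe uncertainty by means of a set of probability measures. Since this set may have a complicated shape, it is useful to replace it by a simpler one, such as a neighbourhood of a single measure. If the neighbourhood must lie inside the original set, the first question is how large it can be.

Miranda, Montes and Presa (2023) answered this question for the linear vacuous and pari mutuel models, following the treatment of the total variation model in Miranda and Montes (2023). Their main result is a group of formulas for the three largest parameters, or *incenter radii* (their Theorems 8, 9, 12, 13 and 16). The formulas assume a finite space and a maximally imprecise coherent lower probability with values in $(0,1)$ on the proper events. Each radius is a minimum over the families of events that cover every point equally often. The harder part is that, under 2-monotonicity, partitions and their complements suffice. Equivalent statements have appeared in combinatorial optimisation (Fujishige, 1984) and, for individual radii, in game theory (Arin & Iñarra, 1998) and information theory (Chan, 2008).

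The aim of this paper is a simpler proof of these formulas, with no additional hypothesis. A change of variable turns the three problems into one. The reduction to partitions then takes three steps: one application of 2-monotonicity, one transfer of mass between two points, and the choice of one smallest event. This is the simplest proof we know that covers the three models. For the linear vacuous or pari mutuel model alone, the known argument by Dilworth truncation is also short, and we do not claim to improve on its length. That argument does not give the total variation formula.

After fixing the notation in Sect. 2, we review the earlier proofs and solve the common problem in Sect. 3. The formulas for the three models are deduced in Sect. 4, and Sect. 5 contains some final comments. All proofs are in the Appendix.

## 2 Preliminary concepts

Let $\mathcal X$ be a finite set with $n\ge2$ elements, and let $U$ be the uniform probability measure on it. An event $A\subseteq\mathcal X$ is *proper* if $A\neq\emptyset,\mathcal X$, and $I_A$ is its indicator.

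A set function $\underline P$ is a *coherent lower probability* if it is the lower envelope of its *credal set* $\mathcal M(\underline P)$, the non-empty compact set of the probability measures $P\ge\underline P$. Its conjugate $\overline P(A)=1-\underline P(A^c)$ is then the upper envelope of this set. We call $\underline P$ *maximally imprecise* if $\underline P(A)<\overline P(A)$ for all proper $A$, and *2-monotone* if
$$\underline P(A\cap B)+\underline P(A\cup B)\ge\underline P(A)+\underline P(B)\qquad\forall A,B\subseteq\mathcal X .$$

A non-empty finite family $\mathcal A$ of proper events, with repetitions allowed, is *regular* if $\sum_{A\in\mathcal A}I_A$ is a constant $\beta_{\mathcal A}$. In that case
$$\sum_{A\in\mathcal A}P(A)=\beta_{\mathcal A}\quad\text{for every probability measure }P.\tag{1}$$
The family $\mathcal A^c=(A^c)_{A\in\mathcal A}$ is then regular too, with constant $|\mathcal A|-\beta_{\mathcal A}$. We write $\mathbb A(\mathcal X)$ for the class of regular families, and $\mathbb A^*(\mathcal X)$ for the partitions of $\mathcal X$ into proper events. The restriction to proper events is implicit in Miranda et al. (2023): the family $\{\mathcal X\}$ would make their minima zero.

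## 3 Weighted radii of a credal set

### 3.1 Summary of earlier approaches

Miranda et al. (2023) treat each model separately. They start from Walley's criterion for avoiding sure loss, and enlarge or trim a family of events until it is regular. In the 2-monotone case they then *uncross* the family, repeatedly replacing two members by their union and intersection. Two auxiliary lemmas and a descent on $\beta_{\mathcal A}$ complete the argument.

The 2-monotone formulas also follow from the theorem of Fujishige (1984), which characterises by partitions and their complements when the base polyhedron of a crossing submodular function is non-empty. The proofs of it that we know uncross a dual solution or use successive truncations (Frank & Tardos, 1988). Maggiorano et al. (2025) obtain a related criterion from truncation and Frank's sandwich theorem.

In game theory, Arin and Iñarra (1998) characterise the nucleolus of a convex game by partitions and antipartitions, which covers the total variation case; see also Arin and Katsev (2013). Hatano and Yoshida (2017) study the strong and weak least cores of such games through the theory of crossing submodular functions.

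In information theory, the linear vacuous formula appears as the partition formula for secret key capacity. It has been proved by duality and complementary slackness (Chan, 2008), by Dilworth truncation (Chan et al., 2015), and by duality together with a strictly supermodular perturbation (Pathegama & Bhattacharya, 2026).

None of these results is used below.

### 3.2 A common max-min problem

**Definition 1** A *weight* is a strictly positive function $w$ on the proper events such that $w(A\cap B)+w(A\cup B)=w(A)+w(B)$ whenever $A\cap B\ne\emptyset$ and $A\cup B\neq\mathcal X$. The *$w$-radius* of a coherent lower probability $\underline P$ is
$$\delta_w=\max_{P\in\mathcal M(\underline P)}\ \min_{A\text{ proper}}\frac{P(A)-\underline P(A)}{w(A)}\ \ge 0.$$

The maximum exists by compactness. Given an additive real set function $P$ with $P(\mathcal X)=1$, define the *slack* of a proper event by
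$$s_P(A)=P(A)-\underline P(A)-\delta_w\,w(A).$$
We call $P$ *optimal* if all its slacks are non-negative, and $A$ *tight* for $P$ if $s_P(A)=0$. An optimal $P$ dominates $\underline P\geq0$, so it belongs to $\mathcal M(\underline P)$. Hence the optimal $P$ are exactly the maximisers in Definition 1, and **each of them has at least one tight event**.

For a regular family $\mathcal A$, let
$$h_w(\mathcal A)=\frac{\beta_{\mathcal A}-\sum_{A\in\mathcal A}\underline P(A)}{\sum_{A\in\mathcal A}w(A)}.$$
By Eq. (1), every optimal $P$ satisfies
$$h_w(\mathcal A)=\delta_w+\frac{\sum_{A\in\mathcal A}s_P(A)}{\sum_{A\in\mathcal A}w(A)}.\tag{2}$$
Thus $h_w(\mathcal A)\ge\delta_w$, with equality when all the members of $\mathcal A$ are tight. To prove each of the next two theorems, it is therefore enough to find one family of tight events of the required kind.

**Theorem 1** *For every coherent lower probability $\underline P$ and every weight $w$,*
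$$\delta_w=\min_{\mathcal A\in\mathbb A(\mathcal X)}h_w(\mathcal A).$$

**Theorem 2** *If in addition $\underline P$ is 2-monotone, then*
$$\delta_w=\min_{\mathcal A\in\mathbb A^*(\mathcal X)}\min\{h_w(\mathcal A),\,h_w(\mathcal A^c)\}.$$

Theorem 1 is a form of the Bondareva–Shapley theorem (see Shapley, 1967), and we prove it by the standard nearest point argument. The proof of Theorem 2 is independent of it. That proof uses two properties of the tight events, labelled (a) and (b) in the Appendix, which come from the theory of the kernel of a convex game (Maschler et al., 1971). The closest earlier result is that of Arin and Iñarra (1998).

The simplification lies in how these properties are obtained and used. Minimising the number of tight events yields (b) without constructing a kernel or nucleolus. Choosing a smallest set among the tight events *and their complements* then yields the partition in a single step. We have not been able to compare this step line by line with the proofs of Arin and Iñarra (1998) and Arin and Katsev (2013), and we make no claim of priority for it.

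## 4 Inner approximations with distortion models

In this section we adopt the standing assumption of Miranda et al. (2023, Sect. 4):
$$0<\underline P(A)<1\quad\text{for every proper }A.\tag{3}$$
Each model is determined by a probability measure $P_0$ and a parameter $\delta>0$, with $\delta<1$ in the first and third cases. The table gives its lower probability on a proper event, and the weight that we attach to it.

| Model $m$ | Lower probability of $A$ | $w_m(A)$ |
|---|---|---|
| Linear vacuous (LV) | $(1-\delta)P_0(A)$ | $U(A)$ |
| Pari mutuel (PMM) | $\max\{(1+\delta)P_0(A)-\delta,\,0\}$ | $U(A^c)$ |
| Total variation (TV) | $\max\{P_0(A)-\delta,\,0\}$ | $1$ |

A model is an *inner approximation* of $\underline P$ if its lower probability dominates $\underline P$. The *incenter radius* $\delta_m$ is the largest parameter of an inner approximation of type $m$.

**Proposition 3** *Let $\underline P$ be a coherent lower probability satisfying (3), and let $\delta>0$. An inner approximation of type $m$ with parameter $\delta$ exists if and only if $\delta\le\delta_{w_m}$. Moreover $\delta_{w_m}<1$. If $\underline P$ is maximally imprecise, then $\delta_{w_m}>0$, so that $\delta_m$ exists and equals $\delta_{w_m}$.*

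Up to sign and scale, $\delta_{\rm TV}$ and $\delta_{\rm LV}$ are therefore the strong and the weak least core values of $\underline P$. The formulas now follow by substitution.

### 4.1 Linear vacuous model

**Theorem 4** (Miranda et al., 2023, Thms. 8 and 9) *Let $\underline P$ be a maximally imprecise coherent lower probability satisfying (3). Then*
$$\delta_{\rm LV}=\min_{\mathcal A\in\mathbb A(\mathcal X)}\Big(1-\frac1{\beta_{\mathcal A}}\sum_{A\in\mathcal A}\underline P(A)\Big).$$
*If $\underline P$ is also 2-monotone, then*
$$\delta_{\rm LV}=\min_{\mathcal A\in\mathbb A^*(\mathcal X)}\min\Big\{1-\sum_{A\in\mathcal A}\underline P(A),\ \frac{\sum_{A\in\mathcal A}\overline P(A)-1}{|\mathcal A|-1}\Big\}.$$

### 4.2 Pari mutuel model

**Theorem 5** (Miranda et al., 2023, Thms. 12 and 13) *Let $\underline P$ be a maximally imprecise coherent lower probability satisfying (3). Then*
$$\delta_{\rm PMM}=\min_{\mathcal A\in\mathbb A(\mathcal X)}\Big(\frac1{\beta_{\mathcal A}}\sum_{A\in\mathcal A}\overline P(A)-1\Big).$$
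*If $\underline P$ is also 2-monotone, then*
$$\delta_{\rm PMM}=\min_{\mathcal A\in\mathbb A^*(\mathcal X)}\min\Big\{\sum_{A\in\mathcal A}\overline P(A)-1,\ \frac{1-\sum_{A\in\mathcal A}\underline P(A)}{|\mathcal A|-1}\Big\}.$$

### 4.3 Total variation model

**Theorem 6** (Miranda & Montes, 2023; Miranda et al., 2023, Thm. 16) *Let $\underline P$ be a maximally imprecise coherent lower probability satisfying (3). Then*
$$\delta_{\rm TV}=\min_{\mathcal A\in\mathbb A(\mathcal X)}\frac1{|\mathcal A|}\Big(\beta_{\mathcal A}-\sum_{A\in\mathcal A}\underline P(A)\Big).$$
*If $\underline P$ is also 2-monotone, then*
$$\delta_{\rm TV}=\min_{\mathcal A\in\mathbb A^*(\mathcal X)}\frac1{|\mathcal A|}\min\Big\{1-\sum_{A\in\mathcal A}\underline P(A),\ \sum_{A\in\mathcal A}\overline P(A)-1\Big\}.$$

Both alternatives in Theorem 2 are needed, as the next example shows.

**Example 1** Let $n=3$, and let $\underline P$ be $0.1$ on the singletons and $0.5$ on the pairs. It is 2-monotone and maximally imprecise, and $h_w$ takes the following values:

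| Family | LV | PMM | TV |
|---|---|---|---|
| The three singletons | $0.7$ | $\mathbf{0.35}$ | $7/30$ |
| A singleton and its complement | $0.4$ | $0.4$ | $1/5$ |
| The three pairs | $\mathbf{0.25}$ | $0.5$ | $\mathbf{1/6}$ |

The radii are in bold. The pari mutuel radius comes from a partition, and the other two from the complements of a partition. ♦

## 5 Concluding remarks

### 5.1 Summary

The three incenter radii are values of one max-min problem, and each formula for them expresses that some family of events is tight. Under 2-monotonicity this family can be found directly, instead of by transforming an arbitrary optimal family. The direct route also avoids a delicate point in the uncrossing argument, where the union of two members may be $\mathcal X$ and so leave the class of admissible families. Assumption (3) and maximal imprecision serve only to identify $\delta_w$ with an incenter radius.

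### 5.2 Future research

Theorems 1 and 2 hold for every weight. It would be interesting to determine which other distortion models correspond to a weight, since formulas for their radii would follow immediately.

## Appendix A. Proofs

**Proof of Theorem 1** Let $P$ be optimal. Let $d\in\mathbb R^{\mathcal X}$ be the point of least Euclidean norm in the convex hull of the vectors $v_A=I_A-U(A)I_{\mathcal X}$, with $A$ tight. The coordinates of each $v_A$ add up to $0$, hence so do those of $d$. For every tight $A$, the nearest point property gives
$$\sum_{x\in A}d(x)=\langle d,v_A\rangle\ge\|d\|^2 .$$
If $d\ne0$, then for small $\varepsilon>0$ the function $P+\varepsilon d$ would be optimal with no tight event, which is impossible.

So $\sum\lambda_Av_A=0$ for some positive numbers $\lambda_A$, indexed by a non-empty set of tight events. This homogeneous linear system has rational coefficients, so its rational solutions are dense among its real ones. We may therefore take the $\lambda_A$ to be positive integers. The family with $\lambda_A$ copies of each $A$ is regular and consists of tight events, and Eq. (2) completes the proof. □

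**Proof of Theorem 2** Choose an optimal $P$ with as few tight events as possible, and let $\mathcal T\neq\emptyset$ be the set of these events. It has two properties.

**(a)** *If two members $A,B$ satisfy $A\cap B\ne\emptyset$ and $A\cup B\neq\mathcal X$, then $A\cap B$ and $A\cup B$ are members.*

Indeed, 2-monotonicity gives $s_P(A\cap B)+s_P(A\cup B)\le s_P(A)+s_P(B)=0$, and both terms on the left are non-negative.

**(b)** *If some member contains $x$ but not $y$, then some member contains $y$ but not $x$.*

Otherwise, move a small mass $\varepsilon>0$ from $y$ to $x$. No tight event loses mass, at least one gains mass, and the positive slacks stay positive. The result is optimal and has fewer tight events, a contradiction.

Both properties pass to $\mathcal T^c=\{A^c:A\in\mathcal T\}$. Let $Z$ be a set of least cardinality in $\mathcal T\cup\mathcal T^c$, and let $\mathcal S\in\{\mathcal T,\mathcal T^c\}$ be such that $Z\in\mathcal S$. By Eq. (2), it suffices to find a partition of $\mathcal X$ in $\mathcal S$.

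Fix $z\in Z$ and let $y\notin Z$. By (b), some $B\in\mathcal S$ contains $y$ but not $z$. Suppose that $B$ meets $Z$.

- If $B\cup Z\ne\mathcal X$, then $B\cap Z\in\mathcal S$ by (a), and $B\cap Z\subsetneq Z$.
- If $B\cup Z=\mathcal X$, then $B^c\in\mathcal T\cup\mathcal T^c$ and $B^c\subsetneq Z$.

Both cases contradict the choice of $Z$, so $B\cap Z=\emptyset$.

Hence the members of $\mathcal S$ contained in $Z^c$ cover $Z^c$. The maximal ones among them are pairwise disjoint, because by (a) the union of two that meet is again such a member. Together with $Z$, they form a partition of $\mathcal X$. □

**Proof of Proposition 3** Write $w=w_m$, and consider the system
$$P(A)\ge\underline P(A)+\delta\,w(A)\quad\text{for all proper }A,\tag{4}$$
where $P$ is additive and $P(\mathcal X)=1$. Every solution belongs to $\mathcal M(\underline P)$, so (4) is solvable if and only if $\delta\le\delta_w$. Adding the inequalities for $A$ and $A^c$, and using $w(A)+w(A^c)\ge1$, we see that solvability implies $\delta\le1-\underline P(A)-\underline P(A^c)<1$. Thus $\delta_w<1$.

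By (3), the truncations at $0$ do not affect whether a model dominates $\underline P$. The conditions for an inner approximation are therefore, on the proper events,
$$(1-\delta)P_0\ge\underline P,\qquad(1+\delta)P_0-\delta\ge\underline P,\qquad P_0-\delta\ge\underline P .$$
These are exactly (4) under the respective substitutions
$$P=(1-\delta)P_0+\delta U,\qquad P=(1+\delta)P_0-\delta U,\qquad P=P_0 .$$
Conversely, given a solution $P$ of (4), we can solve for $P_0$ because $\delta<1$. The resulting $P_0$ is additive with total mass $1$, and the conditions on the singletons show that it is non-negative.

Finally, let $\underline P$ be maximally imprecise. For each proper $A$, choose $P_A\in\mathcal M(\underline P)$ with $P_A(A)>\underline P(A)$. The average of the $P_A$ exceeds $\underline P$ on every proper event, so $\delta_w>0$ (this averaging is also used by Miranda et al., 2023, Lemma 22). □

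**Proof of Theorems 4, 5 and 6** Let $\mathcal A$ be regular, and put $k=|\mathcal A|$, $\beta=\beta_{\mathcal A}$, $\underline S=\sum_{A\in\mathcal A}\underline P(A)$ and $\overline S=\sum_{A\in\mathcal A}\overline P(A)$. By Eq. (1), $\sum_{A\in\mathcal A}U(A)=\beta$. By conjugacy, the numerator of $h_w(\mathcal A^c)$ is $\overline S-\beta$. Therefore:

| | LV | PMM | TV |
|---|---|---|---|
| $h_w(\mathcal A)$ | $(\beta-\underline S)/\beta$ | $(\beta-\underline S)/(k-\beta)$ | $(\beta-\underline S)/k$ |
| $h_w(\mathcal A^c)$ | $(\overline S-\beta)/(k-\beta)$ | $(\overline S-\beta)/\beta$ | $(\overline S-\beta)/k$ |

By Proposition 3, $\delta_m=\delta_{w_m}$. Theorem 1 gives the three general formulas. For LV and TV we use the first row, and for PMM the second, since $\mathcal A\mapsto\mathcal A^c$ is a bijection of $\mathbb A(\mathcal X)$. Theorem 2 and both rows, with $\beta=1$, give the three 2-monotone formulas. □
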